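\documentclass[conference, 10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsfonts, amsmath, amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}

\title{A Sharp Threshold for Linear Codes on the $q$-ary Symmetric Channel, Uniformly in $q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum-Likelihood decoding of a binary linear code of minimum distance $d$ passes from success to failure within a noise window of width $O(1/\sqrt d)$. Motivated by a cryptographic use of Reed-Solomon codes over very large fields, Kindarji, Cohen and Chabanne asserted in 2010 that the same holds over every field. Their proof was later found to have a gap, and the theorem that replaced it requires $d$ to be large compared with $q^3$.

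We prove the assertion up to a polylogarithmic factor. For every linear code over any finite field, the window on the $q$-ary symmetric channel has width $O((\ln d)^{5/2}/\sqrt d)$, with a constant that depends neither on $q$ nor on the length. Moreover, when the error rate exceeds the threshold by a fixed amount and stays bounded away from $1-1/q$, the transmitted word is hidden, with probability $1-e^{-\Omega(d)}$, among $q^{\Omega(d)}$ codewords that are at least as close to the received word. Maximum-Distance Separable codes show that only the logarithms and the constants could be improved. The result is false for codes that are merely additive.
\end{abstract}

\section{Introduction}
In the interrogation protocol of Bringer \textit{et al.} \cite{BCCK}, the secret of a device is a polynomial over $\F_{2^{64}}$, and an eavesdropper faces a very noisy Reed-Solomon codeword. Kindarji, Cohen and Chabanne \cite{KCC} asked when such a word cannot be decoded even with unlimited computing power, and when the list of candidates around it is exponentially large. Their answer rests on a general principle: a code of large minimum distance $d$ should have a critical error rate $p_c$, below which Maximum-Likelihood (ML) decoding almost always succeeds and above which it almost always fails, however large the field is.

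For binary linear codes this principle is a theorem of Z\'emor \cite{Zem}, and Tillich and Z\'emor \cite{TZ} showed that the transition has width $O(1/\sqrt d)$. The paper \cite{KCC} states the same bound for all $q$. Pernice, Sprumont and Wootters \cite[Appendix C]{PSW} pointed out that its proof is not correct as written. They proved a $q$-ary threshold theorem that applies when $d$ is large compared with $q^3$, which excludes every Reed-Solomon code. Kougang-Yombi and H\k{a}z{\l}a \cite{KH} then showed, without a threshold theorem, that list-decodable codes over a fixed alphabet decode random errors if $d=\omega(\log(nL))$, where $n$ is the length and $L$ the list size. Over large alphabets, Rudra and Uurtamo \cite{RU} showed that random errors can be corrected almost up to the relative distance. This bounds $p_c$ from below, but does not show that the transition is sharp.

We prove the principle for all linear codes over all finite fields, on the $q$-ary symmetric channel. There is an absolute constant $\kappa>0$ such that the probability of error at $p_c-\delta$ and the probability of success at $p_c+\delta$ are both at most
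$$8\exp\left(-\kappa\,\delta^2d/\ln^5(2/\delta)\right),$$
whenever these error rates lie in $(0,1-1/q]$. The second bound still holds for a decoder that outputs a list, whose size may be as large as $q^{\Omega(d)}$ when $\delta$ is fixed and $p_c+\delta$ is bounded away from $1-1/q$. The precise statements are Theorems \ref{thm:main} and \ref{thm:thres}.

The difficulty is the following. Suppose that $q^y$ codewords compete with the transmitted one. By the union bound, revealing a fraction of about $y\ln q/d$ of the transmitted symbols eliminates them all. If the competitors formed a subspace, a fraction of about $y/d$ would be enough, and $q$ would disappear. They do not form a subspace, but we show that they are almost as easy to eliminate. If some competitor survives, we erase a few well-chosen correct symbols. This makes the list much larger, while the revealed symbols become hardly more informative, so the new list survives a larger revelation. Repeating this, we find a competitor that survives when nearly all symbols are revealed, and the minimum distance rules this out.

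Two of our tools come from elsewhere. Revealing random coordinates of a posterior distribution is the pinning technique of \cite{Mon}. Hiding a chosen set inside a random one, and bounding the resulting likelihood ratio, comes from proofs of the spread lemma \cite{ALWZ,MNSZ}.

\section{The Threshold of a Linear Code}
Let $C\subset\F_q^n$ be a linear code of dimension $k\ge1$ and minimum distance $d$. We write $[n]=\{1,\dots,n\}$, $w(\cdot)$ for the Hamming weight, and $C(S)$ for the subcode of words supported in $S\subset[n]$. An \textit{$s$-random set} contains each element of $[n]$ independently with probability $s$.

A uniform codeword $X$ is sent and $X+z$ is received. The noise $z$ has law
$$\mu_p(z)=\Big(\frac p{q-1}\Big)^{w(z)}(1-p)^{n-w(z)},\qquad 0<p\le1-\frac1q.$$
This is proportional to $\theta^{-w(z)}$, where
$$\theta=\theta(p)=(1-p)(q-1)/p\ge1.$$
Let $P_e(p)$ be the error probability of ML decoding. Let $S_L(p)$ be the largest probability with which a decoder that outputs at most $L$ codewords includes $X$ among them. Thus $S_1=1-P_e$. Since a decoder can add noise by itself, $S_L$ is non-increasing in $p$.

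\subsection{A Substitute for the Margulis-Russo Identity}
Instead of differentiating $\mu_p$, we compare two values of $p$ directly. The next lemma is a variant of Talagrand's inequality for two product measures \cite[Section 2.3]{Tal}. For $q=2$ it is a statement about random sets.

\begin{lemma}\label{lem:two}
Let $\varphi:\F_q^n\to\mathbb R$ and $\Delta>0$. Suppose that replacing a zero coordinate by any symbol increases $\varphi$ by an amount in $[0,\Delta]$. Then for $0<s<s'<1$, $a\in\mathbb R$ and $x\ge0$,
$$\mu_s(\varphi\ge a+x)\,\mu_{s'}(\varphi\le a)\le(s/s')^{x/\Delta}.$$
\end{lemma}

\begin{IEEEproof}
Put $\lambda=\Delta^{-1}\ln(s'/s)$. By Markov's inequality it is enough to show that $\E_se^{\lambda\varphi}\cdot\E_{s'}e^{-\lambda\varphi}\le1$.

For $n=1$ we may assume $\varphi(0)=0$. Then $s(e^{\lambda\varphi}-1)\le s'(1-e^{-\lambda\varphi})$ at every symbol. The product therefore has the form $(1+v)(1-v')$ with $0\le v\le v'$, and is at most $1$.

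For $n>1$, define $\psi$ on $\F_q^{n-1}$ by letting $e^{\lambda\psi}$ be the $\mu_s$-average of $e^{\lambda\varphi}$ over the last coordinate. Then $\psi$ satisfies the hypothesis. By the case $n=1$, the $\mu_{s'}$-average of $e^{-\lambda\varphi}$ over the last coordinate is at most $e^{-\lambda\psi}$. We conclude by induction.
\end{IEEEproof}

\subsection{Erasing and Revealing Symbols}
Fix $p<1-1/q$, so that $\theta>1$. Given $z$, let $E=\supp(z)$, and for $c\in C$ let
$$A(c)=\{j: z_j=0\ne c_j\},\quad B(c)=\{j:z_j=c_j\ne0\}.$$
Then $w(z)-w(z-c)=|B(c)|-|A(c)|$. For $R,T\subset[n]$ put
\begin{align*}
\omega_R(c)&=\theta^{|B(c)\setminus R|-|A(c)\setminus R|},\\
Z(R,T)&=\sum_{c\in C:\ c_T=0}\omega_R(c),\qquad f=\log_\theta Z.
\end{align*}
Suppose that the received symbols in $R$ are erased and the transmitted symbols in $T$ are revealed. By Bayes' rule, a codeword $X+c$ with $c_T=0$ then has posterior probability $\omega_R(c)/Z(R,T)$. The function $f$ is non-negative and non-increasing in $T$. We write $F_\theta(z)=f(\emptyset,\emptyset)$, so that $X$ itself has posterior probability $\theta^{-F_\theta(z)}$ given $X+z$.

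We also need an upper bound on $f$ that is monotone in $R$:
$$h(R)=\max\Big\{\log_\theta\sum_{c\in C}\theta^{|B(c)|-|A(c)\setminus R|},\ \dim C(E\cup R)\Big\}.$$
Clearly $f(R,T)\le h(R)$, and adding one element to $R$ increases $h$ by an amount in $[0,1]$. If $z'$ has support $E\cup R$ and agrees with $z$ on $E$, then
\begin{equation}\label{eq:hF}
h(R)\le F_\theta(z').
\end{equation}
Indeed, passing from $z$ to $z'$ replaces $A(c)$ by $A(c)\setminus R$ and can only enlarge $B(c)$, which bounds the first term. For the second, some word of $C(E\cup R)$ agrees with $z'$ on an information set of that subcode. This word alone contributes at least $\theta^{\dim C(E\cup R)}$ to $\theta^{F_\theta(z')}$.

The next lemma says that several symbols are rarely much more informative together than separately.

\begin{lemma}\label{lem:post}
Fix $R,J,T\subset[n]$ and $x\ge0$. Let $z\sim\mu_p$, and put $g(j)=f(R,J)-f(R,J\cup\{j\})$. With probability at least $1-\theta^{-x}$,
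$$f(R,J\cup T)\ge f(R,J)-\sum_{j\in T}g(j)-x.$$
\end{lemma}

\begin{IEEEproof}
Condition on the received symbols outside $R$ and on $X_J$. Let $\pi_T$ and $\pi_j$ be the posterior laws of $X_T$ and $X_j$. The ratio $\prod_{j\in T}\pi_j(X_j)/\pi_T(X_T)$ has conditional expectation at most $1$. Moreover $\pi_j(X_j)=\theta^{-g(j)}$ and $\pi_T(X_T)=Z(R,J\cup T)/Z(R,J)$. Apply Markov's inequality.
\end{IEEEproof}

Linearity over $\F_q$ enters mainly through the following fact.

\begin{lemma}\label{lem:kill}
Let $|V|\le d/2$, and let $T$ contain each element of $[n]\setminus V$ independently with probability at least $u$. Let $C'$ be a subcode of dimension at most $ud/4$. The probability that some nonzero word of $C'$ vanishes on $T$ is at most $e^{-ud/16}$.
\end{lemma}

\begin{IEEEproof}
Test coordinates for membership in $T$ one at a time. Always choose an untested coordinate outside $V$ in the support of the current subcode. If it lies in $T$, keep only the words that vanish there, which lowers the dimension by one. As long as the subcode is nonzero, at least $\lceil d/2\rceil$ tests can be made. So it survives only if fewer than $ud/4$ of the first $\lceil d/2\rceil$ tests succeed, and Chernoff's bound applies.
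\end{IEEEproof}

The \textit{arrival process} on a set $U$ gives its elements independent exponential arrival times of mean $1$. We write $T(s)$ for the set of elements that have arrived by time $s$. If the arrivals carried little information, then at most times the other elements would have carried little too.

\begin{lemma}\label{lem:time}
Let $\varphi$ be a non-increasing function on the subsets of $U$, and let $b,\ell,u,\lambda>0$. Put
$$\Gamma(J)=\sum_{j\in U}\min\{b,\ \varphi(J)-\varphi(J\cup\{j\})\}.$$
With probability at least $1-e^{-\lambda}$,
$$\int_0^u\Gamma(T(s))\,ds\le\Big(1+\frac1\ell\Big)\big(\varphi(\emptyset)-\varphi(T(u))+b\ell\lambda\big).$$
\end{lemma}

\begin{IEEEproof}
Let $x_j(s)\in[0,1/\ell]$ be the $j$-th term of $\Gamma(T(s))$ divided by $b\ell$. It vanishes once $j$ has arrived. Let $I(t)$ be the sum, over $j\in T(t)$, of the value of $x_j$ just before $j$ arrived. Then $b\ell I(u)\le\varphi(\emptyset)-\varphi(T(u))$. Each absent element arrives at rate $1$, so
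$$\exp\Big(-I(t)+\int_0^t\sum_j\big(1-e^{-x_j(s)}\big)\,ds\Big)$$
is a martingale of mean $1$. Apply Markov's inequality at $t=u$, and use $1-e^{-x}\ge x/(1+1/\ell)$ for $0\le x\le1/\ell$.
\end{IEEEproof}

\subsection{The Cost of an Adaptive Choice}
We shall apply these lemmas to sets that depend on $z$ and on each other. Suppose that random objects are drawn one after another, starting with $z$. Say that an object has \textit{cost} at most $\lambda$, with respect to a fixed reference law $\nu$, if its conditional law given all earlier objects is at most $e^\lambda\nu$.

Multiplying conditional laws gives the following rule. Consider an event that depends on an initial part of the history and on some later objects. Its probability is at most $e^{\lambda}$ times what it would be if these later objects were drawn independently from their reference laws, where $\lambda$ is the sum of their costs. This remains true if the process may stop before they are drawn, in which case the event is considered not to occur. We use two examples.
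\begin{itemize}
\item If $P$ is determined by the history and $Q$ is a new $\alpha$-random set, then $P\cup Q$ is an $\alpha$-random set conditioned to contain $P$. Its cost is at most $|P|\ln(1/\alpha)$.
\item If $V$ is determined by the history, a new arrival process on $[n]\setminus V$, observed up to time $u$, is the process on $[n]$ conditioned to have no arrival in $V$. Its cost is at most $u|V|$.
\end{itemize}
These costs do not involve $n$.

\subsection{A Sparse Random Set Eliminates the List}
Let $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small absolute constant, and put
\begin{equation}\label{eq:y}
\ell=\ln(1/\varepsilon),\qquad y=\frac{\varepsilon d}{200\,\ell^5}.
\end{equation}
Call $z$ \textit{calm} if an $\varepsilon$-random set $R$ satisfies $h(R)\le y$ with probability at least $e^{-y}$. For calm $z$, Lemma \ref{lem:two} shows that an $s$-random set $Q$ with $s\le\varepsilon/e$ satisfies
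\begin{equation}\label{eq:calm}
\Pr[h(Q)\ge y+x]\le e^{y-x}\qquad(x\ge0).
\end{equation}

\begin{prop}\label{prop:key}
Assume $y\ge1/\varepsilon$. Let $z\sim\mu_p$ with $0<p<1-1/q$, and let $T$ be an independent $(1-e^{-\varepsilon/2})$-random set. Let $\mathcal E$ be the event that $z$ is calm and that some nonzero $c\in C$ satisfies $c_T=0$ and $w(z-c)\le w(z)$. Then $\Pr[\mathcal E]\le e^{-2y}$.
\end{prop}

\begin{IEEEproof}
If $z$ is calm then $F_\theta(z)\le h(\emptyset)\le y$, so at most $\theta^y$ codewords satisfy $w(z-c)\le w(z)$. Each nonzero one vanishes on $T$ with probability at most $e^{-\varepsilon d/2}$. If $\ln\theta\le\ell^5$, the union bound gives the result. From now on we assume
$$\ln\theta>\ell^5.$$
All numerical inequalities below hold once $\ell$ is large enough.

\smallskip\noindent\textit{Parameters.} Set
\begin{gather*}
\alpha=e^{-2\ell}=\varepsilon^2,\qquad b=\ell^{-4},\qquad G=bd/100,\\
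u_i=\varepsilon\ell^i/2,\qquad y_i=\ell^iy,\qquad G_i=55\,iG/\ell,\\
N_i=\lceil8\ell^2y_i\rceil,\qquad M_i=N_0+\dots+N_{i-1}.
\end{gather*}
Then
$$u_iG=\ell y_i=y_{i+1},\quad u_id=100\,\ell^5y_i,\quad M_{i+1}\le9\ell^2y_i.$$
Let $m$ be the least index with $u_m>1$. Since $m=O(\ell/\ln\ell)$, we have $G_m\le G$ and $2m\alpha\le\varepsilon/e$.

\smallskip\noindent\textit{The process.} If $\mathcal E$ occurs, we run a process in rounds $i=0,\dots,m-1$. Each round contains at most eight \textit{checks}, and the process stops at the first check that fails. We show that the probability of stopping at any given check is at most $e^{-3y}$, and that the checks cannot all pass. These probabilities are never conditioned on $\mathcal E$. Since $y\ge e^\ell$, this gives $\Pr[\mathcal E]\le8me^{-3y}\le e^{-2y}$.

Round $i$ starts with an erased set $R_i$, an excluded set $V_i$ and a revealed set $T_i$. The set $T_i$ is the state at time $u_i$ of an arrival process $T_i(\cdot)$ on $[n]\setminus V_i$, drawn after $z$, $R_i$ and $V_i$ are known. The invariant is
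\begin{equation}\label{eq:inv}
\begin{gathered}
b|V_i|\le G_i,\\
Z(R_i,T_i)-1\ge\theta^{\,M_i-u_i(G_i-b|V_i|)}.
\end{gathered}
\end{equation}
In particular $|V_i|\le d/100$, and the arrival process has cost at most $\ell^5y_i$. We start with $R_0=V_0=\emptyset$ and $T_0=T$, for which \eqref{eq:inv} follows from $\mathcal E$.

Round $i$ draws two auxiliary sets $Q'_i$ and $Q_i$, called \textit{pads}. With respect to the $\alpha$-random law their costs will be $0$ and at most $y_i$. After drawing each of them, we check that the union of all pads drawn so far has $h\le7y_i$. The total cost of the pads is at most $2y_i$. So by \eqref{eq:calm} we stop at this check with probability at most $e^{2y_i+y-6y_i}\le e^{-3y}$.

The set $R_i$ will be a union of earlier pads and of at most $M_i$ further elements. We shall use the resulting bound: a set formed from pads and at most $M$ further elements has
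\begin{equation}\label{eq:pad}
h\le M+7y_i.
\end{equation}

\smallskip\noindent\textit{Step 1: each survivor contradicts many correct symbols.} If some nonzero $c$ vanishes on $T_i$ and has $|A(c)\setminus R_i|<N_i$, choose one and put $P'=A(c)\setminus R_i$. Otherwise put $P'=\emptyset$. Draw an $\alpha$-random pad $Q'_i$. After the pad check, we check that no such $c$ exists.

Suppose that we stop here, and put $D'=P'\cup Q'_i$. The subcode $C(E\cup R_i\cup D')$ contains $c$. By \eqref{eq:pad} its dimension is at most $M_{i+1}+7y_i\le u_id/8$. If $D'$ were an independent $\alpha$-random set, Lemma \ref{lem:kill} with $u=u_i/2$ would bound by $e^{-u_id/32}$ the probability that this subcode has such a dimension and contains a nonzero word vanishing on $T_i$. The cost of $D'$ is at most $2\ell N_i$. So we stop with probability at most $\exp(18\ell^3y_i-3\ell^5y_i)\le e^{-3y}$.

\smallskip\noindent\textit{Step 2: enlarging the list.} Let $\pi$ be the probability distribution proportional to $\omega_{R_i}$ on the nonzero codewords that vanish on $T_i$. For each such $c$, fix a set $P(c)\subset A(c)\setminus R_i$ of size $N_i$, and put
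$$A'(c)=A(c)\setminus(R_i\cup P(c)),\qquad B'(c)=B(c)\setminus R_i.$$
Say that a set $Q$ \textit{favours} $c$ if $|Q\cap A'(c)|\ge|Q\cap B'(c)|$. We have
$$|B'(c)|-|A'(c)|=\log_\theta\omega_{R_i}(c)+N_i\le h(R_i)+N_i\le2N_i.$$
Set aside at most $2N_i$ elements of $B'(c)$, so that the remainder is no larger than $A'(c)$. An $\alpha$-random set avoids these elements with probability at least $(1-\alpha)^{2N_i}$. By symmetry, it then favours $c$ with conditional probability at least $1/2$. So it favours $c$ with probability at least $e^{-y_i}$.

Draw $c\sim\pi$, and then draw the pad $Q_i$ as an $\alpha$-random set conditioned to favour $c$. Put
$$D_i=P(c)\cup Q_i,\qquad R_{i+1}=R_i\cup D_i.$$
For a set $D$, let $\mathcal K(D)$ consist of the words $c'$ in the support of $\pi$ such that $D$ contains $P(c')$ and favours $c'$. Given $c$, the set $D_i$ is $\alpha$-random conditioned on $c\in\mathcal K(D_i)$. Averaging over $c$, its density $\rho$ with respect to the $\alpha$-random law satisfies
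$$\rho(D)\le e^{2\ell N_i+y_i}\,\pi(\mathcal K(D)).$$
The same computation shows that $D_i$ has cost at most $3\ell N_i$.

We check that $\rho(D_i)\ge e^{-3y_i}$. As for any density, this fails with probability at most $e^{-3y_i}$. If it holds, then $\pi(\mathcal K(D_i))\ge e^{-3\ell N_i}\ge\theta^{-y_i}$. Every $c'\in\mathcal K(D_i)$ satisfies $\omega_{R_{i+1}}(c')\ge\theta^{N_i}\omega_{R_i}(c')$. Hence, by \eqref{eq:inv},
\begin{equation}\label{eq:big}
\begin{split}
f(R_{i+1},T_i)&\ge M_{i+1}-u_i(G_i-b|V_i|)-y_i\\
&\ge M_{i+1}-2y_{i+1}.
\end{split}
\end{equation}
On the other hand $f(R_{i+1},\emptyset)\le M_{i+1}+7y_i$ by \eqref{eq:pad}. Therefore
\begin{equation}\label{eq:drop}
f(R_{i+1},\emptyset)-f(R_{i+1},T_i)\le u_i(G_i-b|V_i|)+8y_i.
\end{equation}

\smallskip\noindent\textit{Step 3: most symbols say little about the new list.} We check the conclusion of Lemma \ref{lem:time} for the process $T_i(\cdot)$, with $U=[n]\setminus V_i$, $\varphi=f(R_{i+1},\cdot)$, $u=u_i$ and $\lambda=4\ell N_i$. The function $\varphi$ depends on this process only through $D_i$, whose cost is at most $3\ell N_i$. So we stop with probability at most $e^{-\ell N_i}\le e^{-3y}$.

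We have $b\ell\lambda\le36y_i$ and $y_i/u_i=G/\ell$. By \eqref{eq:drop}, the average of $\Gamma(T_i(s))$ over $s\in[0,u_i]$ is then at most
$$(1+1/\ell)(G_i-b|V_i|+44G/\ell).$$
By Markov's inequality, $\Gamma(T_i(s))$ is at most $1+1/\ell$ times this bound for a fraction at least $1/(\ell+1)$ of the times $s$. At those times
$$\Gamma(T_i(s))\le G_i-b|V_i|+47G/\ell.$$
Draw $s$ uniformly among them. Its cost with respect to the uniform law on $[0,u_i]$ is at most $\ln(\ell+1)$. Put
\begin{gather*}
J=T_i(s),\quad g(j)=f(R_{i+1},J)-f(R_{i+1},J\cup\{j\}),\\
V_{i+1}=\{j\in[n]:g(j)>b\},\qquad\sigma=\sum_{j\notin V_{i+1}}g(j).
\end{gather*}
Each element of $V_i$ contributes at most $b$ to the sum below, so
\begin{equation}\label{eq:sigma}
\sigma+b|V_{i+1}|=\sum_{j\in[n]}\min\{b,g(j)\}\le G_i+47G/\ell.
\end{equation}
In particular $b|V_{i+1}|\le G_{i+1}$ and $\sigma\le G$. Since $J\subset T_i$, \eqref{eq:big} gives
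\begin{equation}\label{eq:J}
f(R_{i+1},J)\ge M_{i+1}-2y_{i+1}.
\end{equation}
The pair $(R_{i+1},J)$ is a function of $D_0,\dots,D_i$, $T_i(\cdot)$ and $s$. The reference laws of these objects do not depend on $z$, and their total cost is at most
\begin{equation}\label{eq:cost}
3\ell M_{i+1}+\ell^5y_i+\ln(\ell+1)\le\ell^5y_{i+1}.
\end{equation}

\smallskip\noindent\textit{Step 4, if $i+1<m$: revealing more.} Draw the arrival process $T_{i+1}(\cdot)$ on $[n]\setminus V_{i+1}$ up to time $u_{i+1}$. On that set $g\le b$, and $e^x-1\le(1+1/\ell)x$ for $0\le x\le1/\ell$. Hence, given the history,
$$\E\exp\Big(\frac1{b\ell}\sum_{j\in T_{i+1}}g(j)\Big)\le\exp\Big(\frac{u_{i+1}\sigma+y_{i+1}}{b\ell}\Big),$$
where we used $u_{i+1}\sigma/\ell\le y_{i+1}$. We check that
$$\sum_{j\in T_{i+1}}g(j)\le u_{i+1}\sigma+2y_{i+1}.$$
This fails with probability at most $\exp(-\ell^3y_{i+1})$.

Next we check the conclusion of Lemma \ref{lem:post} for $(R_{i+1},J,T_{i+1})$ and $x=3y_{i+1}$. By \eqref{eq:cost}, the total cost of these sets is at most $2\ell^5y_{i+1}$. As $\ln\theta>\ell^5$, we stop with probability at most $\exp(-\ell^5y_{i+1})$.

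If both checks pass, then by \eqref{eq:J},
\begin{align*}
f(R_{i+1},T_{i+1})&\ge f(R_{i+1},J\cup T_{i+1})\\
&\ge M_{i+1}-u_{i+1}\sigma-7y_{i+1}.
\end{align*}
This is at least $1$, because $M_{i+1}\ge8\ell y_{i+1}$ and $u_{i+1}\sigma\le\ell y_{i+1}$. So $Z=Z(R_{i+1},T_{i+1})$ satisfies $Z-1\ge Z/2\ge Z\theta^{-y_{i+1}}$, that is,
$$Z-1\ge\theta^{\,M_{i+1}-u_{i+1}(\sigma+8G/\ell)}.$$
By \eqref{eq:sigma}, $\sigma+8G/\ell\le G_{i+1}-b|V_{i+1}|$. This proves \eqref{eq:inv} for round $i+1$.

\smallskip\noindent\textit{Step 4, if $i+1=m$: revealing almost everything.} Draw a $2\alpha$-random set $H$ and a $\frac12$-random set $K$. The set $H'=H\setminus K$ is $\alpha$-random. Put $T_m=[n]\setminus(V_m\cup H')$. Its cost, with respect to the law of the complement of an $\alpha$-random set, is at most $2\ell|V_m|\le2\ell^5G$. We have $y_m=u_{m-1}G\le G$, so by \eqref{eq:cost} the total cost of $(R_m,J,T_m)$ is at most $3\ell^5G$. We make three checks.
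\begin{enumerate}
\item The conclusion of Lemma \ref{lem:post} holds for $(R_m,J,T_m)$ and $x=4G$. We stop here with probability at most $e^{-\ell^5G}$.
\item $h(H)\le5y$. By \eqref{eq:calm} we stop here with probability at most $e^{-3y}$.
\item No nonzero word of $C(V_m\cup H)$ vanishes on $K\setminus V_m$. After the second check, this subcode has dimension at most $d/100+5y\le d/8$. By Lemma \ref{lem:kill} we stop here with probability at most $e^{-d/32}$.
\end{enumerate}
All three probabilities are at most $e^{-3y}$. Now $M_m\ge8\ell^2y_{m-1}=8u_mG>8G$. So the first check and \eqref{eq:J} give
$$f(R_m,T_m)\ge M_m-2y_m-\sigma-4G>0.$$
Some nonzero codeword therefore vanishes on $T_m$. It is supported in $V_m\cup(H\setminus K)$, and so it violates the third check. The checks cannot all pass, which completes the proof.
\end{IEEEproof}

\subsection{A Threshold That Does Not Depend on the Field}
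\begin{thm}\label{thm:main}
There is an absolute constant $\kappa>0$ with the following property. Let $C$ be a nonzero linear code of minimum distance $d$ over any finite field $\F_q$. Let $0<p<p'\le1-1/q$, and put $\delta=p'-p$ and $\Lambda=\ln^5(2/\delta)$. Then, on the $q$-ary symmetric channel,
$$P_e(p)\,S_L(p')\le4\exp(-\kappa\,\delta^2d/\Lambda)$$
for every $L$ with $1\le L\le\theta(p')^{\kappa\delta d/\Lambda}$.
\end{thm}

\begin{IEEEproof}
Let $\varepsilon=\min\{\delta/3,\varepsilon_0\}$ and define $y$ by \eqref{eq:y}. For a small enough absolute $\kappa$ we have $\kappa\delta d/\Lambda\le y/4$ and $\kappa\delta^2d/\Lambda\le\varepsilon y/4$. It is therefore enough to prove the bound $4e^{-\varepsilon y/4}$ for $L\le\theta(p')^{y/4}$. This bound is trivial unless $y\ge1/\varepsilon$, which we assume. Put
$$p_0=\frac p{1-\varepsilon}\ \le\ p_1=p+\varepsilon\ <\ p_2=p+2\varepsilon,$$
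and $\theta_0=\theta(p_0)$, $\theta_2=\theta(p_2)$. We first show that
\begin{equation}\label{eq:first}
P_e(p)\le\mu_{p_1}(F_{\theta_0}>y)+2e^{-y}.
\end{equation}

Draw $z\sim\mu_{p_0}$ and an independent $\varepsilon$-random set $U$. Obtain $z^-$ from $z$ by setting the coordinates in $U$ to zero. Obtain $z^+$ from $z$ by giving independent uniform nonzero values to its zero coordinates in $U$. Then $z^-\sim\mu_p$ and $z^+\sim\mu_{p_1}$.

An ML error with noise $z^-$ requires a nonzero codeword $c$ with $w(z^--c)\le w(z^-)$. Making a zero coordinate of the noise nonzero never decreases $|B(c)|-|A(c)|$, and increases it by at least $1$ if the coordinate lies in $\supp(c)$. Hence
$$w(z-c)\le w(z),\qquad F_{\theta_0}(z^+)\ge|U\cap\supp(c)|.$$
Suppose in addition that $F_{\theta_0}(z^+)\le y$. Then $|U\cap\supp(c)|\le y$, and $h(U)\le y$ by \eqref{eq:hF}. By the definition of calmness, this happens with $z$ not calm with probability at most $e^{-y}$.

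For calm $z$, form $T$ by keeping each element of $U$ independently with probability $(1-e^{-\varepsilon/2})/\varepsilon\le1/2$. With conditional probability at least $2^{-y}$ the word $c$ vanishes on $T$, and then the event $\mathcal E$ of Proposition \ref{prop:key} occurs. So the calm case has probability at most $2^ye^{-2y}\le e^{-y}$. This proves \eqref{eq:first}.

The number $e^{F_\theta(z)}$ is the $r$-norm (a quasi-norm if $r<1$) of the vector $(e^{|B(c)|-|A(c)|})_{c\in C}$, with $r=\ln\theta$. As $\theta_2\le\theta_0$, it follows that $F_{\theta_0}\le F_{\theta_2}$. The function $F_{\theta_2}$ satisfies the hypothesis of Lemma \ref{lem:two} with $\Delta=2$, and $p_1/p_2\le e^{-\varepsilon}$. Thus
\begin{equation}\label{eq:second}
\mu_{p_1}(F_{\theta_0}>y)\,\mu_{p_2}(F_{\theta_2}\le y/2)\le e^{-\varepsilon y/4}.
\end{equation}

Finally, at error rate $p_2$, the inequality $F_{\theta_2}>y/2$ means that $X$ has posterior probability less than $\theta_2^{-y/2}$. The members of a list that have this property carry total posterior probability at most $L\theta_2^{-y/2}$. We have $\theta_2\ge\theta(p')$, and also $\theta_2\ge1+q\varepsilon\ge e^\varepsilon$ because $p_2\le1-1/q-\varepsilon$. Hence
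\begin{equation}\label{eq:third}
S_L(p')\le S_L(p_2)\le\mu_{p_2}(F_{\theta_2}\le y/2)+e^{-\varepsilon y/4}.
\end{equation}
Combining \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:third} gives $P_e(p)S_L(p')\le2e^{-\varepsilon y/4}+2e^{-y}$, as required.
\end{IEEEproof}

The function $P_e$ is continuous, tends to $0$ as $p\to0$, and equals $1-q^{-k}\ge1/2$ at $p=1-1/q$. So there is a point $p_c$ with $P_e(p_c)=1/2$.

\begin{thm}\label{thm:thres}
Let $C$ be a nonzero linear code of minimum distance $d$ over any finite field $\F_q$, used on the $q$-ary symmetric channel. For $0<\delta<1$ put $\Lambda=\ln^5(2/\delta)$ and $\eta=8\exp(-\kappa\delta^2d/\Lambda)$.
\begin{enumerate}
\item If $p=p_c-\delta>0$, then $P_e(p)\le\eta$.
\item If $p=p_c+\delta\le1-1/q$, then $P_e(p)\ge1-\eta$. Moreover, with probability at least $1-\eta$, more than
$$\big((1-p)(q-1)/p\big)^{\kappa\delta d/\Lambda}$$
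codewords are at least as close to the received word as the transmitted one.
\end{enumerate}
In particular, for fixed $\gamma>0$ and $d\to\infty$, the interval on which $\gamma\le P_e\le1-\gamma$ has length $O_\gamma((\ln d)^{5/2}/\sqrt d)$, uniformly in $q$ and $n$.
\end{thm}

\begin{IEEEproof}
Apply Theorem \ref{thm:main} to the pairs $(p_c-\delta,p_c)$ and $(p_c,p_c+\delta)$. For the list, consider the decoder that outputs the $\lfloor L\rfloor$ nearest codewords. It succeeds whenever at most $L$ codewords are at least as close as $X$. For the last statement, take $\delta$ to be a large multiple of $(\ln d)^{5/2}/\sqrt d$, so that $\Lambda\le\ln^5d$.
\end{IEEEproof}

\begin{rem}
Linearity over a subfield is not enough. Take a long binary linear code of rate $3/4$ and large distance, and let $q$ be a power of $2$. Append to each word one symbol of $\F_q$ that is an injective $\F_2$-linear image of the whole message. The result is an additive code of large distance. Let $q\to\infty$ with the binary code fixed. A corrupted symbol then falls outside the set of symbols in use with probability tending to $1$, so errors act as erasures. For fixed $p>1/4$ the binary part alone is almost never decodable, while the last symbol survives with probability $1-p$. Thus $P_e(p)$ is close to $p$ throughout $[1/3,2/3]$, and there is no sharp threshold.
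\end{rem}

\section{The Case of Maximum-Distance Separable Codes}
We now locate the threshold of a Maximum-Distance Separable (MDS) code, that is, a code with $d=n-k+1$. The arguments of this section are classical: the sphere-packing bound, a weight estimate as in \cite{MS}, and a comparison with random codes as in \cite{SF}. We include them to show that Theorem \ref{thm:thres} is nearly tight, and to settle the numerical example of \cite{KCC}.

\subsection{Two-Sided Bounds}
Let $v_t=\binom nt(q-1)^t$, and let $W=w(z)$, which is binomial with parameters $n$ and $p$.

\begin{thm}\label{thm:mds}
For a linear MDS code, $0<p\le1-1/q$ and any integer $0\le t\le n$,
$$\Pr[W\ge t]-\frac{q^{n-k}}{v_t}\le P_e(p)\le\Pr[W>t]+\frac{\sum_{j\le t}v_j}{(q-1)^{n-k}}.$$
\end{thm}

\begin{IEEEproof}
The probability of success is the measure of a set of $q^{n-k}$ coset leaders. A vector of weight at least $t$ has measure at most $1/v_t$. This gives the lower bound.

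A codeword with a given support of size $r\ge d$ is determined by $r-d+1$ of its nonzero entries. So the code contains at most a fraction $(q-1)^{-(n-k)}$ of the vectors of each nonzero weight. An error with $W\le t$ requires a nonzero codeword $c$ with $w(z)\le t$ and $w(z-c)\le t$. The probability of these two inequalities depends only on $w(c)$, and its sum over all $c\in\F_q^n$ is at most $\sum_{j\le t}v_j$. The union bound gives the upper bound.
\end{IEEEproof}

\subsection{Short Codes over Large Fields}
Fix $n$ and $k<n$, and let $q\to\infty$. Taking $t=d$ on the left and $t=d-2$ on the right of Theorem \ref{thm:mds}, we get
$$\Pr[W\ge d]-o(1)\le P_e(p)\le\Pr[W\ge d-1]+o(1).$$
For Reed-Solomon codes with $n=2d$ and $q$ large enough, the window therefore has width $\Theta(1/\sqrt d)$, and the tails are $e^{-\Theta(\delta^2d)}$ for $d^{-1/2}\le\delta\le1/4$. Also, a ball of radius $r\ge d$ contains at most $\binom nrq^{r-d+1}$ codewords, so the typical list at $p_c+\delta$ has size $q^{O(\delta d)}$. Each order of magnitude in Theorem \ref{thm:thres} is thus optimal up to its logarithmic factor.

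\begin{rem}
The exact inequality asserted in \cite[Theorem 2]{KCC} cannot hold for all linear codes. Let $d/n\to\beta\in(0,1)$ with $q$ large enough, and let $p=p_c-x/\sqrt n$ with $x>0$. By the central limit theorem $P_e(p)\to1-\Phi(x/\sqrt{\beta(1-\beta)})$, where $\Phi$ is the normal distribution function. The asserted bound
$$P_e(p)\le1-\Phi\Big(\sqrt d\big(\sqrt{-\ln(1-p_c)}-\sqrt{-\ln(1-p)}\big)\Big)$$
would then force $\beta^2\le-4(1-\beta)\ln(1-\beta)$, which is false at $\beta=0.95$.
\end{rem}

\subsection{Numerical Application}
For the $(2048,256,1793)$ code over $\F_{2^{64}}$, the threshold was placed in \cite{KCC} between $0.8$ and $0.875$. We have $\log_2\binom{2048}{1773}<1161$ and $\log_2\binom{2048}{1775}>1154$. Theorem \ref{thm:mds}, with $t=1775$ on the left and $t=1773$ on the right, gives
$$\Pr[W\ge1775]-2^{-50}\le P_e(p)\le\Pr[W\ge1774]+2^{-50}.$$
A median of $W$ lies between $\lfloor np\rfloor$ and $\lceil np\rceil$, so $0.865<p_c<0.867$ for every linear MDS code with these parameters.

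\section{Conclusion}
The question raised in \cite{KCC} was whether a large minimum distance forces all-or-nothing decoding, even when the field is far larger than the code. For linear codes on the $q$-ary symmetric channel it does. The window is within a factor $O((\ln d)^{5/2})$ of the binary bound, and above it the transmitted word is hidden in a list whose logarithmic size is within a polylogarithmic factor of the best possible guarantee. This concerns the recovery of the whole codeword; we make no claim about partial information on it.

We have not tried to optimize the constant $\kappa$, which is too small to be of numerical use at practical lengths. We also do not know whether the factor $\ln^5(2/\delta)$ can be removed.

\end{document}
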